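\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\begin{frontmatter}

\title{The first passage equation of a bivariate diffusion process: a direct proof of the Benedetto--Sacerdote--Zucca theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Benedetto, Sacerdote and Zucca characterized the first passage time density of one component of a bivariate diffusion as the unique solution of a Volterra equation. They assume that the probability of lying at or above the boundary, starting from the boundary, is continuous together with its time derivative up to the starting time. We give a short proof under this same hypothesis, using no theory of integral equations: the hypothesis forces the kernel to equal one. If the values at the starting time are replaced by limits, uniqueness can fail. We recover it under a bound on the variation of the kernel. This bound follows from the kernel regularity invoked in the original proof, and it holds for the three models studied there.
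\end{abstract}

\end{frontmatter}

\section{Introduction}

The first passage time (FPT) of one component of a bivariate diffusion describes, for instance, the firing time of a two-compartment neuron \cite{Lansky}. Its density is seldom explicit, so one looks for an equation that determines it. In dimension one, such equations go back to Fortet \cite{Fortet}; see \cite{Peskir} for a unified derivation in the Brownian case and \cite{DKS} for recent results and references.

For bivariate diffusions, Benedetto, Sacerdote and Zucca \cite[Theorem 2]{BSZ} obtained a Volterra equation of the first kind, later applied to the inverse FPT problem in \cite{CZ}. They deduce existence and uniqueness of its solution from a general theorem on Volterra equations \cite[Theorem 5.1]{Linz}. We know of no other proof of their result.

Here we prove their theorem with no added hypothesis, from the strong Markov property and Fatou's lemma. The hypothesis says that the process leaves the boundary downwards at a finite rate, and a diffusion can do this only if it never leaves downwards. The kernel therefore equals one, and uniqueness is immediate. The derivation of the equation itself is the classical first passage decomposition of \cite{Fortet,Peskir,BSZ}. The uniqueness argument is modelled on the classical fact that a continuous strong Markov process cannot leave a point after an exponential holding time \cite[Chapter III]{RY}.

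Section 2 fixes the setting, and Section 3 contains the whole proof. That proof shows the hypothesis to be very restrictive, so Sections 4 and 5 add an independent short argument for kernels of small variation, which covers the Gauss--Markov examples of \cite{BSZ}. Section 6 compares our proof with the original one. The numerical algorithm of \cite{BSZ} is not considered.

\section{Notations and Mathematical Background}

Let $\X=(X_1,X_2)$ be a bivariate diffusion, possibly inhomogeneous in time. As usual, this means a process with continuous paths that is strong Markov for its right-continuous filtration $(\mathcal F_t)$. Its law $\PP_{s,\mathbf x}$ when started from $\mathbf x$ at time $s$ is Borel in $(s,\mathbf x)$. For a stopping time $\rho$, on $\{\rho<\infty\}$ the conditional law given $\mathcal F_\rho$ of the path after $\rho$ is $\PP_{\rho,\X(\rho)}$.

Fix $S>0$, write $\PP=\PP_{0,\mathbf 0}$ and set
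\[
T=\inf\{t\ge 0: X_1(t)\ge S\}.
\]
As in \cite{BSZ}, it is assumed throughout that $T$ has a density $g$, possibly defective. The variable $Z(\vartheta)$ has the conditional law of $X_2(T)$ given $T=\vartheta$, of which we fix a measurable version. For $0\le\vartheta\le t$ put
\[
p(t,\vartheta,z)=\PP_{\vartheta,(S,z)}\left(X_1(t)\ge S\right),\qquad
k(t,\vartheta)=\EE\left[p(t,\vartheta,Z(\vartheta))\right].
\]
In particular $p(\vartheta,\vartheta,z)=1$. If the state space is a proper Borel subset of $\RR^2$, then $z$ ranges over the values for which $(S,z)$ is a state, and nothing below changes.

The equation of \cite{BSZ} is
\begin{equation}\label{eq}
\PP\left(X_1(t)\ge S\right)=\int_0^t k(t,\vartheta)f(\vartheta)\,d\vartheta,\qquad t\ge 0.
\end{equation}
A \emph{solution} is a locally integrable function $f$ on $[0,\infty)$ satisfying (\ref{eq}). We identify functions that agree almost everywhere. Uniqueness in this class implies uniqueness among continuous functions and among probability densities.

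\section{The Integral Equation for the FPT Distribution}

The following is Theorem 2 of \cite{BSZ}, with the last sentence added.

\begin{thm}\label{main}
Suppose that, for each $z$, the functions $p(t,\vartheta,z)$ and $\partial_tp(t,\vartheta,z)$ are continuous on $0\le\vartheta\le t$. Then $g$ solves (\ref{eq}), and it is the only solution. Moreover $p\equiv1$ and $k\equiv1$.
\end{thm}

\begin{proof}
If $X_1(t)\ge S$, then $T\le t$ and $X_1(T)=S$. The strong Markov property at $T$, followed by conditioning on $T$, gives
\begin{equation}\label{exist}
\PP\left(X_1(t)\ge S\right)=\EE\left[p(t,T,X_2(T));\,T\le t\right]
=\int_0^t k(t,\vartheta)g(\vartheta)\,d\vartheta .
\end{equation}
So $g$ is a solution. It remains to show that $p\equiv1$, since (\ref{eq}) then prescribes $\int_0^tf$ for every $t$.

Suppose that $p(b,s,z_0)<1$ for some $s<b$ and some $z_0$, and write $P=\PP_{s,(S,z_0)}$. Let $\gamma_r$ be the last time up to $r$ at which $X_1=S$. Consider the sets
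\[
D_n=\{z: 1-p(t,\vartheta,z)\le n(t-\vartheta)\ \text{ for all } 0\le\vartheta\le t\le b+1\},\qquad n\ge1.
\]
They are Borel, because rational $\vartheta,t$ suffice. By the mean value theorem and $p(\vartheta,\vartheta,z)=1$, every $z$ lies in some $D_n$. Finite Borel measures on $\RR$ are inner regular, so there are an $n$ and a compact $K\subset D_n$ with
\begin{equation}\label{pos}
P\left(X_1(b)<S,\ X_2(\gamma_b)\in K\right)>0 .
\end{equation}
Call a time $d$ a \emph{departure} if $\X(d)\in\{S\}\times K$ and $X_1<S$ on some interval $(d,d+\eta)$, $\eta>0$. Put $\varepsilon=1/(2n)$. We claim that, for all $a\le b$ and all $z$,
\begin{equation}\label{half}
\PP_{a,(S,z)}\left(\text{there is a departure in }[a,a+\varepsilon)\right)\le\tfrac12 .
\end{equation}

To see this, cut $[a,a+\varepsilon)$ into $N$ equal cells $[t_j,t_{j+1})$. Call a cell \emph{bad} if $\X$ visits $\{S\}\times K$ during it and $X_1(t_{j+1})<S$. Since $K\subset D_n$, the strong Markov property at the first such visit shows that each cell is bad with probability at most $n\varepsilon/N$. Hence the event $B_N$ that some cell is bad has probability at most $n\varepsilon=1/2$. A departure makes its own cell bad as soon as $\varepsilon/N<\eta$. Thus the event in (\ref{half}) is contained in $\liminf_N B_N$, and Fatou's lemma proves the claim.

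Now let $\tau$ be the infimum of all departures, with $\inf\emptyset=\infty$. It is a stopping time, because
\[
\{\tau<t\}=\bigcup_{r\in\mathbb Q\cap(s,t)}\{X_1(r)<S,\ X_2(\gamma_r)\in K\}\in\mathcal F_t .
\]
(The same formula shows that the event in (\ref{half}) is measurable.) By (\ref{pos}), $P(\tau<b)>0$. On $\{\tau<b\}$ we have $X_1(\tau)=S$ by continuity, and $[\tau,\tau+\varepsilon)$ contains a departure by the definition of an infimum. The strong Markov property at $\tau$ and (\ref{half}) therefore give
\[
P(\tau<b)\le\tfrac12P(\tau<b),
\]
a contradiction.
\end{proof}

\begin{rmk}\label{degenerate}
The hypothesis of Theorem \ref{main} is thus equivalent to $p\equiv1$: once $X_1$ reaches $S$, it never falls below $S$. An example is $dX_1=X_2^2\,dt$, $dX_2=dB$, where $B$ is a Brownian motion. Under the hypothesis, $g$ is almost everywhere the derivative of $\PP(X_1(t)\ge S)$, so it has a continuous version whenever that function is $C^1$.
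\end{rmk}

\section{Kernels Defined by a Limit on the Diagonal}

For Gauss--Markov processes, \cite[Remark 2]{BSZ} uses the limit of $p$ as $t-\vartheta\downarrow0$ in place of its value $1$ at $t=\vartheta$. One might therefore weaken the hypothesis of Theorem \ref{main}, asking only that $p$ and $\partial_tp$ extend continuously from $\vartheta<t$ to $\vartheta\le t$ for each $z$.

Uniqueness is then false in general. Take $S=1$ and
\[
dX_1=2(1-X_2)\,dB-dt,\qquad dX_2=dB .
\]
By It\^o's formula $X_1+(1-X_2)^2$ is constant. With $\Phi$ the standard normal distribution function, it follows that
\[
p(t,\vartheta,z)=\Phi\left(\frac{2|1-z|}{\sqrt{t-\vartheta}}\right)-\frac12,\qquad \vartheta<t,
\]
which extends smoothly to the diagonal for each $z$. Here $T$ is the hitting time of $1$ by $B$, and $Z\equiv1$. So $k(t,\vartheta)=0$ for $\vartheta<t$, and every locally integrable $f$ solves (\ref{eq}).

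A further condition is therefore needed. The proof in \cite{BSZ} invokes the following one:
\begin{equation}\label{regular}
k \text{ and } \partial_tk \text{ extend continuously to } 0\le\vartheta\le t,
\text{ with } k\ne0 \text{ on the diagonal}.
\end{equation}
A weaker condition suffices, and no continuity in $\vartheta$ is required.

\begin{thm}\label{variation}
Suppose that, for each $\vartheta$, the function $k(\cdot,\vartheta)$ is continuous on $(\vartheta,\infty)$ and has a limit $c(\vartheta)$ as $t\downarrow\vartheta$. Let $V(\vartheta,b)$ be its total variation on $(\vartheta,b]$. Suppose that for every $a\ge0$ there is $b>a$ such that
\begin{equation}\label{small}
V(\vartheta,b)<c(\vartheta)\qquad\text{for almost every }\vartheta\in(a,b).
\end{equation}
Then $g$ is the unique solution of (\ref{eq}). In particular this holds under (\ref{regular}).
\end{thm}

\begin{proof}
Identity (\ref{exist}) used no regularity of $p$, so $g$ is a solution. Let $u$ be the difference of two solutions, and suppose that $a=\sup\{t:\int_0^t|u|=0\}$ is finite. Take $b$ as in (\ref{small}), and redefine $k(t,\vartheta)=c(\vartheta)$ for $t\le\vartheta$. Since $\int_a^tk(t,\vartheta)u(\vartheta)\,d\vartheta=0$, we have
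\[
\int_t^b c(\vartheta)u(\vartheta)\,d\vartheta=\int_a^b k(t,\vartheta)u(\vartheta)\,d\vartheta,\qquad a\le t\le b .
\]
Taking total variations in $t$ over $[a,b]$ gives
\[
\int_a^b c(\vartheta)|u(\vartheta)|\,d\vartheta\le\int_a^b V(\vartheta,b)|u(\vartheta)|\,d\vartheta ,
\]
where $V(\cdot,b)$ is measurable because rational partitions suffice. Both integrals are finite, as $V<c\le1$. By (\ref{small}), $u=0$ almost everywhere on $(a,b)$, which contradicts the definition of $a$.

Under (\ref{regular}), $c$ has a positive lower bound on $[a,a+1]$, while $V(\vartheta,b)=O(b-a)$ uniformly in $\vartheta\in(a,b)$. So (\ref{small}) holds for $b$ close to $a$.
\end{proof}

\begin{rmk}
This is a continuous form of the familiar proof that a matrix with strictly diagonally dominant columns is injective. For uniqueness results under monotonicity conditions, for kernels that vanish on the diagonal, see \cite{DO}.
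\end{rmk}

\section{Examples}

Let $\X$ solve the linear equation
\[
d\X=[\mathbf A(t)\X+\mathbf M(t)]\,dt+\mathbf G(t)\,d\mathbf B
\]
with continuous coefficients, where $\mathbf B$ is a bivariate Brownian motion. Let $\phi(t,\vartheta)$ be the fundamental matrix of $\mathbf A$, and let $G_1,G_2$ be the rows of $\mathbf G$. Given $\X(\vartheta)=(S,z)$, the variable $X_1(t)$ is Gaussian. Its mean $m(t,\vartheta,z)$ is affine in $z$ with slope $\phi_{12}(t,\vartheta)$, and its variance is
\[
Q(t,\vartheta)=\int_\vartheta^t\left|\phi_{11}(t,r)G_1(r)+\phi_{12}(t,r)G_2(r)\right|^2dr .
\]
When $Q>0$ we have $p=\Phi(w)$, where $w=(m-S)/\sqrt Q$.

\subsection{Gauss--Markov processes with a regular standardized mean}

We first recover Corollary 3 of \cite{BSZ} for continuous coefficients.

\begin{cor}
Suppose that $Q>0$ for $\vartheta<t$ and that, for each $z$, $\partial_tw$ extends continuously to $0\le\vartheta\le t$. Then $g$ is the unique solution of (\ref{eq}).
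\end{cor}

\begin{proof}
The function $\lambda=w(t,\vartheta,1)-w(t,\vartheta,0)=\phi_{12}/\sqrt Q$ is Lipschitz in $h=t-\vartheta\in(0,1]$ for each $\vartheta$. Suppose that $A_{12}\neq0$ on an open interval $J$. For $\vartheta\in J$ we have $\phi_{12}\sim A_{12}(\vartheta)h$ as $h\downarrow0$. If $G_1(\vartheta)\ne0$ for some $\vartheta\in J$, then $|\lambda|$ is of exact order $h^{1/2}$ there. If $G_1=0$ on $J$, then $Q=O(h^3)$ and $|\lambda|\to\infty$. Both cases contradict the Lipschitz property.

Hence $A_{12}\equiv0$, so $\phi_{12}\equiv0$ and $k=\Phi(w(t,\vartheta,0))$. Integrating $\partial_tw$ shows that $w$ also extends continuously to the diagonal. Thus (\ref{regular}) holds.
\end{proof}

\subsection{Integrated processes and the two-compartment model}

The integrated Brownian motion, the integrated Ornstein--Uhlenbeck process and the two-compartment model of \cite{BSZ} all satisfy
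\begin{equation}\label{models}
\mathbf A,\ \mathbf M \text{ constant},\qquad
\mathbf G=\begin{pmatrix}0&0\\0&\sigma\end{pmatrix},\qquad A_{12}\,\sigma\ne0 .
\end{equation}
For these processes $p<1$ when $\vartheta<t$, so by Remark \ref{degenerate} they do not satisfy the hypothesis of Theorem \ref{main}. The paths of $X_1$ are $C^1$, with slope $v(z)=A_{11}S+A_{12}z+M_1$ at the state $(S,z)$. Since $S$ is first reached from below, $v(X_2(T))\ge0$. We may therefore choose the conditional laws so that $v(Z(\vartheta))\ge0$ for every $\vartheta$.

\begin{cor}
Under (\ref{models}), with this choice of the conditional laws, $g$ is the unique solution of (\ref{eq}).
\end{cor}

\begin{proof}
Put $h=t-\vartheta$ and $\psi(h)=(e^{\mathbf Ah})_{12}/A_{12}=h+O(h^2)$. Then
\[
m-S=v(z)\psi(h)+\chi(h),\qquad Q=(A_{12}\sigma)^2\int_0^h\psi(r)^2\,dr .
\]
Here $\chi$ is the value of $m-S$ for zero initial slope, so it is analytic and $O(h^2)$. Consequently $p=\Phi(v\alpha(h)+\beta(h))$, where $h^{1/2}\alpha(h)$ and $h^{-1/2}\beta(h)$ are analytic near $0$ and the first is positive at $0$. Choose $\delta>0$ such that $\alpha>0$ and $\alpha'<0$ on $(0,\delta]$, and $\int_0^\delta|\beta'|\le1/8$.

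Let $v\ge0$ and $0<h\le\delta$, and regard $p$ as a function of $h$. The limit $p(0+)$ exists. Since $0<\Phi'<1$, we have $p\ge\Phi(-1/8)\ge3/8$ and $p'\le|\beta'|$. The latter gives $|p'|\le-p'+2|\beta'|$, whence
\[
\int_0^h|p'|\le p(0+)-\tfrac38+\tfrac28=p(0+)-\tfrac18 .
\]
Now average over $Z(\vartheta)$. By bounded convergence $k(\cdot,\vartheta)$ is continuous, $c(\vartheta)$ is the average of $p(0+)$, and $V(\vartheta,\vartheta+h)\le c(\vartheta)-1/8$. Theorem \ref{variation} applies with $b=a+\delta$.
\end{proof}

\section{The Direct Proof versus the Volterra Approach}

The proof in \cite{BSZ} has three stages. It first derives (\ref{eq}) from a Fortet identity for the joint density of $(T,X_2(T))$. It then transfers the regularity of $p$ to $k$ and to the left side of (\ref{eq}). Finally it cites \cite[Theorem 5.1]{Linz}, which rests on a reduction to an equation of the second kind and on the existence and uniqueness theory for such equations.

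The second stage is asserted there without an argument. It does need one, because the law of $Z(\vartheta)$ varies with $\vartheta$ and no bound on $\partial_tp$ uniform in $z$ is assumed.

In the proof of Theorem \ref{main}, the first stage is the single line (\ref{exist}) and needs no joint density. The other two stages are replaced by the union bound (\ref{half}), applied at one stopping time. There is no differentiation under an integral, no iteration and no estimate on the law of $Z(\vartheta)$. If (\ref{regular}) is instead taken as the hypothesis, the one comparison of total variations in Theorem \ref{variation} replaces the Volterra theory.

\section{Conclusion}

Under the hypothesis of \cite[Theorem 2]{BSZ}, the first component never returns below the boundary. The kernel of (\ref{eq}) is then one, and this proves the theorem. When diagonal values are understood as limits, uniqueness requires a further condition. The variation bound (\ref{small}) is sufficient, and it holds for the integrated Brownian motion, the integrated Ornstein--Uhlenbeck process and the two-compartment model.

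\end{document}
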